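# Robust estimation of algebraic relations in the errors-in-variables model

Claude

*Autonomous unpublished manuscript*

## Summary

An estimate is proposed for a polynomial relation of known degree among variables that are all measured with error. The errors are spherically symmetric and independent of the true values. Their distribution is unknown and need have no density and no moments. The estimate is shown to be root-$n$ consistent and asymptotically normal, with a bounded influence curve and a bias at most proportional to the fraction of contamination.

These results cover fitting within the quadrics, or within compact families of polynomials whose leading form is not divisible by the sum of squares. The true values must determine the relation, have tails lighter than normal, and not be spherically symmetric themselves. For an ellipse, the only excluded design with five or more points is the uniform distribution on a circle. For unrestricted polynomial families the results hold on an open dense set of designs. Examples show that the exclusions cannot simply be removed, and that exponential regression does not admit these rates even for some known error distributions.

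*Some key words:* Characteristic function; Conic fitting; Errors-in-variables; Influence curve; Orthogonal regression; Robustness.

## 1. Introduction

We consider how to fit a curve or surface robustly when every coordinate is observed with error. The data are independent vectors in $R^d$, $d\ge2$, with

$$x_i=X_i+\varepsilon_i,\qquad P_0(X_i)=0, \tag{1}$$

where $P_0$ is an unknown real polynomial. The $X_i$ have an unknown distribution $\mu$, called the design. The $\varepsilon_i$ are independent of the $X_i$ and have a common spherically symmetric distribution, also unknown.

For linear $P_0$, Zamar (1989) showed that robustness is compatible with consistency that does not require knowledge of the design or the error distribution. His orthogonal regression $M$ estimates are consistent for spherical errors whose projections have a continuous unimodal density, and are robust when the loss is bounded. Zamar (1992), Cheng & Van Ness (1992) and He & Liang (2000) developed this theory. It depends on flatness: the distance from $x_i$ to the true hyperplane does not involve $X_i$. For curved relations, orthogonal regression is inconsistent even with normal errors (Kukush, Markovsky & Van Huffel, 2004).

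The usual remedy is to correct sample moments. Chan & Mak (1985) and Cheng & Schneeweiss (1998) do so for polynomial regression, given information on the error moments. Kukush et al. (2004), Usevich & Markovsky (2016) and González-Sanz et al. (2025) treat implicit relations with normal errors, and Sleem, Kiani & Lagoa (2026) allow other parametric error families. These corrections depend on the assumed error model, and polynomial moments can be moved arbitrarily far by one outlier.

Another line of work leaves the error distribution unknown but requires independent coordinates or blocks (Schennach & Hu, 2013; Gassiat, Le Corff & Lehéricy, 2022). Among spherical distributions only the normal ones have that property. The closest result to ours is that of Capitao-Miniconi & Gassiat (2023). They use characteristic functions to estimate the radius of a sphere at rate $n^{-1/2+\delta}$, for any $\delta>0$, when the errors have independent coordinates and finite variance.

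Here we recover both properties of the linear theory for curved relations. The characteristic function of the data is $\phi=\hat\mu g$, where $\hat\mu$ is that of the design and $g$ is radial. Put $D=-i\,\partial/\partial t$. The relation in (1) is equivalent to $P_0(D)\hat\mu=0$. Hence, near the origin and in the sense of distributions,

$$P(D)(h\phi)=0 \tag{2}$$

is solved by $P=P_0$ and $h=1/g$. Our estimate solves (2) by least squares, jointly in the polynomial $P$ and the radial function $h$.

Because $h$ is infinite dimensional, (2) might have wrong roots, or its solution might be unstable, as is usual in deconvolution. The main work is to rule out both possibilities. Robustness then comes from the boundedness of $\exp(it'x)$, in the manner of other minimum distance methods (Donoho & Liu, 1988).

The estimate is defined in § 2. Section 3 gives the assumptions and examples, § 4 the results, and § 5 their limitations. Proofs are in the Appendix.

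## 2. Construction of the estimate

Let $V$ be a linear space of real polynomials of degree at most $k$, with the Euclidean norm on coefficients. The parameter space $\Theta=-\Theta$ is a closed subset of the unit sphere of $V$. For any distribution $F$, a polynomial $T(F)$ is defined in three steps.

*Step* 1: *Robust scale.* Fix $\tau>0$ and let $\chi(y)=y^2/(1+y^2)$. With $x$ and $\tilde x$ drawn independently from $F$, let $S=S(F)$ be the unique positive solution of

$$E[\chi\{(\tau+\|x-\tilde x\|)/S\}]=0{\cdot}3 .$$

This $M$ scale is weakly continuous. Put $\phi_{F,S}(t)=E_F\{\exp(it'x/S)\}$, and let $B$ be the unit ball. Since $1-\cos y\le2{\cdot}5\chi(y)$,

$$|\phi_{F,S}(t)|^2=E[\cos\{t'(x-\tilde x)/S\}]\ge\tfrac14\qquad(\|t\|\le1). \tag{3}$$

*Step* 2: *Criterion.* Let $H_0^k$ be the completion of $C_c^\infty(B)$ in the norm $\|(-\Delta)^{k/2}w\|_{L^2(R^d)}$. Let $H^{-k}$ be its dual, with norm $\|\cdot\|_{-k}$. Define

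$$J(P,h;S,\psi)=\|P(SD)(h\psi)\|_{-k}^2 .$$

No derivative of $\psi$ is needed. If $w_1,w_2,\ldots$ is an orthonormal basis of $H_0^k$, then $J=\sum_j|\int_Bh\psi\,P(-SD)w_j\,dt|^2$.

*Step* 3: *Minimization.* Let $\mathcal H$ be the set of real radial functions on $B$ with average 1 and mean square at most 4. Then $T(F)$ is the first component of a solution of

$$\min_{P\in\Theta,\ h\in\mathcal H}J(P,h;S,\phi_{F,S}),\qquad S=S(F). \tag{4}$$

A solution exists by weak compactness and lower semicontinuity. The estimate is $\hat P=T(F_n)$, where $F_n$ is the empirical distribution. Its sign is immaterial, and in all comparisons we take the sign closest to the true polynomial.

For fixed $P$, (4) is a constrained least-squares problem. For fixed $h$, when $\Theta$ is the whole sphere, it is a smallest-eigenvalue problem like classical orthogonal regression. Our results concern the global minimum.

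## 3. Assumptions and examples

Write $P^\circ$ for the homogeneous part of highest degree of a nonzero polynomial $P$. Call $P$ *circular* if $x'x$ divides $P^\circ$. The first assumption says that the relation could be found from error-free data.

(a) The polynomial $P_0$ has degree $k$ and is interior to $\Theta$, relative to the unit sphere. Its multiples are the only members of $V$ that vanish almost surely under $\mu$, and $\mu\{\nabla P_0\ne0\}>0$.

We also need one of the following.

(b) Every member of $\Theta$ is noncircular or has degree two; $E\{\exp(c\|X\|^2)\}<\infty$ for all $c$; and $\mu$ is not spherically symmetric about any point.

(c) The support of $\mu$ is finite and has more than $k$ points.

Nothing beyond spherical symmetry is asked of the error distribution. The last clause of (b) excludes only point masses and uniform distributions on spheres, because a polynomial vanishing on a sphere of positive radius is circular.

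*Example* 1. Let $V$ contain all polynomials of degree at most two, and let $\Theta$ be its unit sphere. On an ellipse, (a) and (b) hold for every design with at least five support points, except the uniform distribution on a circle. That exception is unavoidable. The data are then spherical about the centre, and could equally have come from a true point fixed there.

*Example* 2. A polynomial of degree at most one in some coordinate is noncircular. Thus the whole sphere may be used for polynomial regression, rational regression and bilinear relations. For $Y=\beta_0+\ldots+\beta_kU^k$ with $\beta_k\ne0$, (a) and (b) hold whenever $U$ is bounded and has more than $k$ support points.

*Example* 3. Let $V$ contain all polynomials of degree at most $k$. Those whose part of degree $k$ is divisible by $x'x$ form a proper subspace. The first clause of (b) holds once an arbitrarily small neighbourhood of this subspace is removed from the unit sphere.

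*Example* 4. Circular polynomials cause failures that go beyond spherical designs. Let $d=4$ and $0<r<1$. Take $U$ uniform on the unit sphere of $R^3$, and an independent angle $\theta$ with density $(1+r\cos\theta)/(2\pi)$. Let $\mu_r$ be the distribution of $((1+r\cos\theta)U,\ r\sin\theta)$. Its support is the torus

$$(x'x+1-r^2)^2=4(x_1^2+x_2^2+x_3^2).$$

Integrating over $U$ and then $\theta$ gives, for $t=(\xi,t_4)$,

$$\hat\mu_r(t)=\|\xi\|^{-1}\sin(\|\xi\|)\,J_0(r\|t\|),$$

where $J_0$ is the Bessel function.

The function $g_r(t)=J_0(r\|t\|)e^{-3\|t\|}$ is a spherical characteristic function. Indeed, it is the average over uniform $\theta$ of $e^{-a\|t\|}$ with $a=3+ir\cos\theta$. The inverse transform of $e^{-a\|t\|}$ is a positive multiple of $a(a^2+\|x\|^2)^{-5/2}$, whose real part is positive because $|\arg a|<\pi/8$. Since $\hat\mu_rg_s=\hat\mu_sg_r$, two different tori produce the same data.

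## 4. Asymptotic and robustness results

### 4·1. *Absence of wrong roots*

The first theorem determines all solutions of (2) and of its linearization.

**Theorem 1.** *Assume* (a) *and either* (b) *or* (c). *Let $m$ be a square integrable radial function on a ball $\|t\|<r$ in which $\hat\mu$ has no zero.*

(i) *If $m\ne0$, $Q\in\Theta$ and $Q(D)(m\hat\mu)=0$ on the ball, then $m$ is constant and $Q=\pm P_0$.*

(ii) *If $Q\in V$ and $P_0(D)(m\hat\mu)+Q(D)\hat\mu=0$ on the ball, then $m$ is constant and $Q$ is a multiple of $P_0$.*

### 4·2. *Sampling error and contamination*

For distributions with characteristic functions $\phi_F$ and $\phi_G$, define

$$\|F-G\|_*^2=\sup_{s\ge0}\int|\phi_F(su)-\phi_G(su)|^2\,du,$$

where $du$ is the uniform probability on the unit sphere. This is a supremum of kernel distances, of the kind studied by Sriperumbudur et al. (2009).

**Theorem 2.** *Let $F_0$ follow model* (1), *with* (a) *and either* (b) *or* (c). *There are a weakly open neighbourhood $\mathcal N$ of $F_0$ and a constant $C$ with the following properties. Let $F_1\in\mathcal N$ follow* (1) *with any polynomial $P_1\in\Theta$, any design and any spherical errors; in particular, $F_1$ may be $F_0$.*

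(i) *The functional $T$ is weakly continuous at $F_1$, and for every distribution $F$,*

$$\|T(F)-P_1\|\le C\|F-F_1\|_* .$$

(ii) *There is a bounded continuous function* IC, *with mean zero under $F_1$ and tending to zero at infinity, such that, as $\|F-F_1\|_*\to0$,*

$$T(F)=P_1+E_F\{\mathrm{IC}(x)\}+o(\|F-F_1\|_*).$$

**Corollary 1.** *Let $F_1$ be as in Theorem* 2. *Suppose that at most $\eta n$ members of a random sample of size $n$ from $F_1$ are replaced, in a way that may depend on the sample. For all $n$ and $0<\alpha<1$, with probability at least $1-\alpha$,*

$$\|\hat P-P_1\|\le C'\big[\eta+\{n^{-1}\log(2/\alpha)\}^{1/2}\big], \tag{5}$$

*where $C'$ is the same for all such $F_1$. If $\eta=0$, then $\hat P\to P_1$ almost surely, and $n^{1/2}(\hat P-P_1)$ is asymptotically normal with mean zero and covariance matrix $E_{F_1}(\mathrm{IC}\,\mathrm{IC}')$. The maximum asymptotic bias satisfies*

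$$\sup_H\|T\{(1-\eta)F_1+\eta H\}-P_1\|=\eta\sup_x\|\mathrm{IC}(x)\|+o(\eta).$$

The next statement restricts neither circularity nor the tails of the design.

**Corollary 2.** *Let $\Theta$ be the whole unit sphere of $V$, and let $P_0\in\Theta$ have degree $k$ and real zero set $Z$. Suppose that $\nabla P_0\ne0$ somewhere on $Z$, and that the only members of $V$ vanishing on $Z$ are multiples of $P_0$. For each spherical error distribution, the conclusions of Theorem* 2 *and Corollary* 1 *hold on a weakly open and dense set of designs on $Z$, with constants depending on the design.*

### 4·3. *Relations that are not algebraic*

One might expect the same rates for any smooth parametric relation. This is false even when the error distribution is known and only a shift is to be estimated. Call a function on $R^d$ *band-limited* if it has polynomial growth and its Fourier transform has compact support. Polynomials are examples.

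**Theorem 3.** *There is a spherical error distribution, with a positive density and any prescribed finite number of moments, for which the following holds. Suppose $\mu$ has compact support, on which no nonzero band-limited function vanishes identically. Let $e$ be a unit vector and $F_0$ the distribution of $X+\varepsilon$. There are $\theta_j\downarrow0$ and designs $\mu_j$, with $\frac12\le d\mu_j/d\mu\le\frac32$, such that the distribution $F_j$ of $X+\theta_je+\varepsilon$ under $\mu_j$ satisfies*

$$\chi^2(F_j,F_0)=o(\theta_j^2).$$

*The hypothesis holds whenever the support of $\mu$ is a compact arc of the curve $Y=\exp(U)$.*

Here $\chi^2$ denotes the chi-squared divergence. One can therefore choose $n_j$ with $n_j^{1/2}\theta_j\to\infty$ such that samples of size $n_j$ from $F_j$ and $F_0$ are asymptotically indistinguishable. Also, the $\eta$-contamination neighbourhoods of $F_j$ and $F_0$ meet for some $\eta=o(\theta_j)$. So, uniformly over these designs, no estimate of $\theta$ in $Y=\theta+\exp(U)$ is root-$n$ consistent, and none has maximum bias $O(\eta)$.

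## 5. Concluding remarks

If only $A\varepsilon$ is spherical, the estimate can be applied to $A_nx_1,\ldots,A_nx_n$, where $A_n$ is any consistent estimate of the nonsingular matrix $A$. When the transformed model satisfies the assumptions, consistency is preserved because $T$ is weakly continuous. Zamar (1989) conjectured such a property for his estimates.

The tail condition in (b) cannot be relaxed to include normal tails in Theorem 1. If $d=2$ and $X$ is standard normal on the first axis, then $m(t)=\exp(\|t\|^2/2)$ makes the second axis a wrong root. Polynomial regression with a normal design is likewise outside (b), and Corollary 2 does not decide whether a particular design of that kind is covered.

The constant in (5) depends on $F_0$. We claim neither a high breakdown point nor efficiency, and we have not studied the numerical solution of (4).

## Appendix

### *Proof of Theorem* 1

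For $z\in C^d$, write $z'z=\sum z_j^2$ and let $\|z\|$ be the Hermitian norm. Put $f(z)=E\{\exp(z'X)\}$ and $\partial=\partial/\partial z$. Under (b) or (c), $f$ is entire, and

$$f(0)=1,\qquad \hat\mu(t)=f(it),\qquad P_0(\partial)f=0,\qquad \log|f(z)|\le o(\|z\|^2).$$

For a function $M$ of one variable, $Mf$ means $M(z'z)f(z)$. Call $\lambda$ a *radial zero* of $u$ if $u$ vanishes on $\{z'z=\lambda\}$. Such zeros are familiar from the Pompeiu problem (Brown, Schreiber & Taylor, 1973). Translating $X$ multiplies $f$ by an exponential and translates the polynomials. It changes neither the radial zeros nor the solutions $m$.

Given $\zeta$ with $\zeta'\zeta=0$ and $\|\zeta\|=1$, put

$$z(s,\lambda)=s\zeta+\lambda\bar\zeta/(2s), \tag{A1}$$

so that $z'z=\lambda$. As $(s,\lambda)$ ranges over an open set, these points fill an open subset of the plane spanned by $\zeta$ and $\bar\zeta$. Since $f(0)=1$, $f$ cannot vanish on such a subset. If $Q$ is noncircular, $\zeta$ can be chosen with $Q^\circ(\zeta)\ne0$.

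We also use spherical harmonics. For $u$ analytic near 0 and a homogeneous harmonic polynomial $Y$ of degree $l$, define the analytic function $u_Y$ by

$$\int u(s\omega)Y(\omega)\,d\omega=s^lu_Y(s^2),$$

the integral being the average over the unit sphere. The Laplacian acts on $u_Y(\lambda)$ as $4\lambda\partial_\lambda^2+(4l+2d)\partial_\lambda$. Thus $\Delta u=\kappa u$ implies

$$u_Y(\lambda)=u_Y(0)\,b_l(\kappa\lambda), \tag{A2}$$

where $b_l(0)=1$ and $b_l(-s^2)$ is proportional to $s^{-\nu-l}J_{\nu+l}(s)$, with $\nu=d/2-1$.

The function $b_0$ has infinitely many zeros and shares only finitely many with any given $b_l$, $l\ge1$. This is because, at the positive zeros of $J_\nu$, we have $J_{\nu+1}\ne0$, and the three-term recurrence expresses $J_{\nu+l}/J_{\nu+1}$ as a fixed nonzero polynomial in $1/s$. Under (b), whatever the origin, $f_Y\not\equiv0$ for some $Y$ with $l\ge1$.

**Lemma 1.** *Let $Q$ be noncircular of degree $K\ge1$, and let $M\not\equiv0$ be meromorphic in the plane. If $u=Mf$ is entire and $Q(\partial)u=0$, then $u$ has fewer than $K$ radial zeros.*

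*Proof.* Suppose a closed disc $\mathcal D$ contains $K$ distinct radial zeros. For $p$ analytic near $\mathcal D$, put $\|p\|=\max_{j<K}\sup_{\mathcal D}|p^{(j)}|$. If $p$ vanishes at these zeros, Taylor's formula and polynomial interpolation give

$$\|p\|\le C\sup_{\mathcal D}|p^{(K)}|. \tag{A3}$$

Choose $\zeta$ as above with $Q^\circ(\zeta)\ne0$, and relabel so that $\zeta_1\ne0$. At large $z$ in a narrow cone about $\zeta$, use the coordinates $\xi=(z_2,\ldots,z_d)$ and $\lambda=z'z$. Write $u(z)=U(\xi,\lambda)$ and $N(\xi)=\|U(\xi,\cdot)\|$. Cauchy's formula, on a circle enclosing $\mathcal D$ and avoiding the poles of $M$, shows that $\log N(\xi)\le o(\|\xi\|^2)$.

Since $\partial=2z\,\partial_\lambda+(0,\partial_\xi)$, the equation becomes

$$Q^\circ(2z)\,\partial_\lambda^KU=\sum_{j<K}\ \sum_{|\alpha|\le K-j}c_{\alpha j}(z)\,\partial_\xi^\alpha\partial_\lambda^jU,$$

where $c_{\alpha j}$ is a polynomial of degree at most $j$, and $|Q^\circ(2z)|\ge c\|\xi\|^K$.

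For $L\ge1$, let $N^*(\xi)$ be the supremum of $N$ over the ball of radius $L/\|\xi\|$ about $\xi$. Cauchy's inequalities bound each derivative on the right by $C(\|\xi\|/L)^{|\alpha|}N^*(\xi)$. With (A3), this gives

$$N(\xi)\le C(L^{-1}+\|\xi\|^{-1})N^*(\xi)\le\tfrac12N^*(\xi),$$

for a fixed large $L$ and all large $\xi$ in the cone. Starting in a narrower cone, we can iterate this inequality at least $c\|\xi\|^2$ times while moving only a small multiple of $\|\xi\|$. Hence $N(\xi)\le\exp(-c'\|\xi\|^2)$ there, for some $c'>0$.

Fix $\lambda\in\mathcal D$ which is not a pole of $M$, and let $v(s)=u\{z(s,\lambda)\}$. As $|s|\to\infty$, $\log|v(s)|\le o(|s|^2)$ in every direction, and $\log|v(s)|\le-c''|s|^2$ in a sector. The mean of $\log|v|$ on $|s|=R$ is therefore eventually below a negative multiple of $R^2$. But this mean is finite and convex in $\log R$ unless $v\equiv0$. So $v\equiv0$ for all such $\lambda$, contrary to the remark after (A1). □

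Now suppose that $Q\ne0$ has degree $K$, that $m\ne0$, and that

$$Q(D)(m\hat\mu)=0\qquad(\|t\|<r). \tag{A4}$$

Then $K\ge1$. Write $m(t)=M(-\|t\|^2)$. Away from the origin, (A4) reads $\sum_{j\le K}B_j(it)M^{(j)}(-\|t\|^2)=0$, with $B_j$ entire and $B_K(z)=Q^\circ(2z)f(z)$. The left side is a smooth function of the direction with values in distributions of the radius, so the equation holds on each ray. On a ray where $Q^\circ\ne0$, it is a nonsingular ordinary differential equation with analytic coefficients. Thus $M$ is analytic on $(-r^2,0)$.

By continuation, $Q(\partial)(Mf)=0$ on the connected set $\mathcal T=\{z:z'z\in\mathcal D\}$, where $\mathcal D$ is now a small open disc centred in that interval.

**Lemma 2.** *Assume* (a) *and* (b). *If* (A4) *holds and $Q$ is noncircular or has degree two, then $M$ is a polynomial.*

*Proof. Step* 1: *Poles.* The function $f$ has finitely many radial zeros. For noncircular $P_0$ this is Lemma 1. Otherwise, after translation and scaling, $P_0=x'x-\kappa$ with $\kappa>0$. By (A2), each nonzero radial zero is then a common zero of $b_0(\kappa\lambda)$ and $b_l(\kappa\lambda)$, for one fixed $l\ge1$.

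Suppose that $M$ extends meromorphically to the plane, with no pole at 0 if $Q$ is circular. We claim that $Mf$ is entire. Otherwise it has a pole, of order $j\ge1$, along a component of some set $\{z'z=\lambda\}$. The form $Q^\circ$ does not vanish identically on that component. For $\lambda\ne0$ this follows from homogeneity, and for $\lambda=0$ it holds because $Q$ is real and noncircular. At a generic point of the component, $Q(\partial)(Mf)$ then has a pole of order $j+K$, a contradiction. It follows that every pole of $M$ is a radial zero of $f$, so $M$ has finitely many poles.

*Step* 2: *If $Q$ is noncircular, $M$ is rational.* Choose $\zeta$ with $Q^\circ(\zeta)\ne0$, and $\lambda_0\in\mathcal D$ such that $f\{z(\cdot,\lambda_0)\}\not\equiv0$. By the three-circles theorem, for each large $R$ there is an $s$ with $|s|=R$ such that $z_0=z(s,\lambda_0)$ satisfies $|f(z_0)|\ge R^{-C}$.

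On the hyperplane $\{z_0+w:z_0'w=0\}$ we have $z'z=\lambda_0+w'w$. For a fixed small $\delta$, the part with $\|w\|<\delta$ therefore lies in $\mathcal T$. The derivatives of $Mf$ of order below $K$ are bounded there by $\exp(R^2)$. The hyperplane is uniformly noncharacteristic, since $|Q^\circ(z_0/\|z_0\|)|\to|Q^\circ(\zeta)|$.

In the linear Cauchy–Kovalevskaya theorem, the radius of existence and the ratio of the solution to its data are controlled by $d$, $K$, $\delta$ and a bound on the normalized coefficients (Hörmander, 1983, § 9.4). So $Mf$ continues from $z_0$ to a function $u$ bounded by $C\exp(R^2)$ on $\|z-z_0\|<\delta_1$, with $C$ and $\delta_1$ independent of $R$. The formula

$$M(\lambda)=u\{z(s,\lambda)\}/f\{z(s,\lambda)\}$$

then continues $M$ meromorphically to $|\lambda-\lambda_0|<2\delta_1R$. By Jensen's formula, its Nevanlinna characteristic about $\lambda_0$ at radius $\delta_1R$ is $O(R^2)$. Hence $M$ is meromorphic in the plane and has finite order.

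By Step 1, $Mf$ is entire and $M$ has finitely many poles. Zeros of $M$ are radial zeros of $Mf$, so they are finitely many by Lemma 1. Hadamard's factorization theorem shows that $M$ is a rational function times $e^\gamma$, for a polynomial $\gamma$.

Take a real unit vector $e$ with $Q^\circ(e)\ne0$. For every $\delta>0$,

$$E\{\|X\|^je^{R\|X\|}1(\|X\|>\delta R)\}=O(e^{-R^2}),\qquad f(Re)\ge e^{-RE\|X\|}.$$

Thus $\partial^\alpha f(Re)/f(Re)=o(R^{|\alpha|})$ for $\alpha\ne0$. If $\gamma$ is not constant and $\dot\gamma$ is its derivative, Leibniz's rule at $z=Re$ gives

$$0=Q(\partial)(Mf)/(Mf)=\{2R\dot\gamma(R^2)\}^K\{Q^\circ(e)+o(1)\},$$

which is impossible. So $M$ is rational.

*Step* 3: *If $Q$ is circular of degree two, $M$ is rational.* After translation and scaling, $Q=x'x-\kappa$ for some real $\kappa$. By ellipticity, $m\hat\mu$ is analytic near 0. Then (A2) gives $Mf_Y=c_Yb_l(\kappa\lambda)$, with $c_Y\ne0$ whenever $f_Y\not\equiv0$.

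The choice $Y=1$ shows that $M$ is meromorphic, is analytic at 0, and has characteristic $o(R)$ at radius $R$. A choice with $l\ge1$ shows that each zero of $M$ is a common zero of $b_0(\kappa\lambda)$ and $b_l(\kappa\lambda)$. So the zeros are finitely many, as are the poles by Step 1. The growth bound forces the exponential factor in Hadamard's theorem to be constant.

*Step* 4: *Conclusion.* Write $M=q+M_1$, where $q$ is a polynomial and $M_1$ is rational and vanishes at infinity. By Step 1, $M_1(-\|t\|^2)\hat\mu(t)$ is smooth on $R^d$.

This function is the Fourier transform of an integrable function $v$. To see this, split it using a smooth cut-off equal to one on a large ball. The inner part is smooth with compact support. The outer part is $\hat\mu$ times a symbol of order $-2$, whose $j$th dyadic piece has an inverse transform of $L^1$ norm $O(4^{-j})$.

Fourier inversion now gives $Q\{q(\Delta)\mu+v\}=0$. Hence $v$ vanishes outside the closed null set $\{P_0Q=0\}$. So $v=0$ and $M_1=0$. □

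**Lemma 3.** *Assume* (c). *If* (A4) *holds and $Q$ has degree at most $2k$, then $M$ is a polynomial.*

*Proof.* Let $\mu$ have positive masses $\pi_j$ at the points $a_j$. On $\mathcal T$,

$$\sum_j\pi_j\exp(z'a_j)\,Q(a_j+\partial)\{M(z'z)\}=0.$$

For fixed $z'z=\lambda$, the last factor is a polynomial in $z$. Restrict to a curve (A1) for which the numbers $\zeta'a_j$ are distinct. Every term must vanish on it, since otherwise one exponential would dominate as $s\to\infty$ along a suitable ray. These curves cover a dense subset of $\lambda^{1/2}$ times the real unit sphere, which is a uniqueness set for polynomials on $\{z'z=\lambda\}$. So every term vanishes on $\mathcal T$.

Let $I$ be the ideal of complex polynomials $p$ with $p(\partial)\{M(z'z)\}=0$ on $\mathcal T$. It contains each $Q(a_j+\cdot)$ and is invariant under the complex orthogonal group. If its zero set contains some $y\ne0$, it contains the whole quadric $\{x'x=y'y\}$. Then $Q$ is divisible by each of the pairwise coprime polynomials $(x-a_j)'(x-a_j)-y'y$. There are more than $k$ of these, which contradicts the degree bound.

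By the Nullstellensatz, $I$ therefore contains all monomials of some degree. Thus $M(z'z)$ is an orthogonally invariant polynomial, and $M$ is a polynomial. □

*Proof of Theorem* 1. In (i), Lemmas 2 and 3 give $m(t)=q(-\|t\|^2)$ for a nonzero polynomial $q$. The equation then holds for all $t$ by analyticity, so $Q\,q(\Delta)\mu=0$. By ellipticity, $\mu$ has a smooth density on $\{Q\ne0\}$. As $\mu$ is carried by a null set, that density is zero. Hence $Q=\pm P_0$ by (a), and constancy of $m$ will follow from (ii).

In (ii), applying $P_0(D)$ gives $P_0^2(D)(m\hat\mu)=0$. If (c) holds or $P_0$ is noncircular, the lemmas show that $M$ is a polynomial.

In the remaining case take $P_0=x'x-\kappa$, with $\kappa>0$. Then $u=Mf$ is analytic near 0 and $(\Delta-\kappa)^2u=0$. So $u_Y$ is a linear combination of $b_l(\kappa\lambda)$ and its derivative with respect to $\kappa$. Using $Y=1$, and then some $Y$ with $l\ge1$ and $f_Y\not\equiv0$, we obtain

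$$M(\lambda)=\alpha_0+\beta_0\lambda\frac{\dot b_0(\kappa\lambda)}{b_0(\kappa\lambda)}=\alpha_l+\beta_l\lambda\frac{\dot b_l(\kappa\lambda)}{b_l(\kappa\lambda)}.$$

A zero of $b_0$ not shared by $b_l$ forces $\beta_0=0$. So $M$ is a polynomial here too.

In every case, then, $P_0\,q(\Delta)\mu+Q\mu=0$ with $q=M$. Suppose $q$ has degree $j\ge1$ and leading coefficient $q_j$. Testing against $P_0^{2j-1}w$, with $w\in C_c^\infty(R^d)$, gives

$$q_j(2j)!\int\|\nabla P_0\|^{2j}w\,d\mu=0$$

for all $w$, contrary to (a). Hence $q$ is constant, $Q\mu=0$, and $Q$ is a multiple of $P_0$. □

### *Proof of Theorem* 2 *and its corollaries*

Put $S_0=S(F_0)$ and $\psi_0=\phi_{F_0,S_0}=ag_0$, where $a(t)=\hat\mu(t/S_0)$ and $g_0(t)=g(t/S_0)$. By (3), the smooth function $a$ has no zero on the closed ball, and $\frac12\le g_0\le1$ there. Let $h_0$ be the multiple of $1/g_0$ with average 1. Its mean square is at most 2, and $J(P_0,h_0;S_0,\psi_0)=0$.

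**Lemma 4.** *If radial functions $h_j$ tend weakly to zero in $L^2(B)$, and $P_0(S_0D)(h_j\psi_0)\to0$ in $H^{-k}$, then $h_j\to0$ in norm.*

*Proof.* Let $m_j=h_jg_0$. By Rellich's theorem, $m_j\to0$ in $H^{-1}$, so its derivatives of order below $k$ tend to zero in $H^{-k}$. Leibniz's rule and division by $a$ give $P_0^\circ(D)m_j\to0$ in $H^{-k}$. Hence $P_0^\circ(D)^2m_j\to0$ in $H^{-2k}$.

Rotations fix $m_j$, and the rotational average of $P_0^\circ(x)^2$ is a positive multiple of $\|x\|^{2k}$. Therefore $\Delta^km_j\to0$ in $H^{-2k}$.

Now $\Delta^k$ maps $H_0^{2k}$ isometrically onto a closed, rotation invariant subspace of $L^2(B)$. The projection of $m_j$ on this subspace has norm $\|\Delta^km_j\|_{-2k}\to0$. The remainder is radial and is annihilated by $\Delta^k$, so it is a polynomial in $\|t\|^2$ of degree below $k$. It tends weakly to zero in a finite dimensional space, and hence in norm. □

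*Proof of Theorem* 2. Let $\mathcal E$ be the Banach space of functions $\psi$ on $B$ for which $s\mapsto\psi(s\,\cdot)$ is continuous from $[0,1]$ to $L^2(du)$, with the supremum norm. All spaces are regarded as real. For radial $h$, $\|h\psi\|_{L^2}\le\|h\|_{L^2}\|\psi\|_{\mathcal E}$. Thus $J$ is a continuous polynomial in its four arguments.

*Step* 1: *Convergence of minimizers.* Let $(S_j,\psi_j)\to(S_0,\psi_0)$, and let $(P_j,h_j)$ minimize $J(\cdot,\cdot;S_j,\psi_j)$ over $\Theta\times\mathcal H$. Comparison with $(P_0,h_0)$ shows that the minima tend to zero. Along a subsequence, $P_j\to Q$ and $h_j\to h\in\mathcal H$ weakly. Then $Q(S_0D)(h_j\psi_0)\to0$ in norm, so $Q(S_0D)(h\psi_0)=0$.

Theorem 1(i) gives $Q=\pm P_0$ and $h=h_0$. Lemma 4, applied to $h_j-h_0$, gives convergence in norm. Thus all minimizers converge to $(P_0,h_0)$, up to sign.

*Step* 2: *Smooth dependence.* Consider pairs $(Q,h)$ with $Q\in V$ orthogonal to $P_0$, and $h$ radial with average zero. Define

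$$A(Q,h)=Q(S_0D)(h_0\psi_0)+P_0(S_0D)(h\psi_0).$$

By Theorem 1(ii), $A$ is injective. It is also bounded below. Otherwise some sequence of unit vectors has images tending to zero. A weakly convergent subsequence has limit zero by injectivity, and Lemma 4 makes the convergence strong, a contradiction.

On the manifold where $\|P\|=1$ and $h$ has average 1, the Hessian of $J$ at $(P_0,h_0)$ is the invertible operator $2A^*A$. The implicit function theorem gives a unique nearby critical point, depending smoothly on $(S,\psi)$. Call its first component $\Pi(S,\psi)$.

The other constraints in (4) are inactive near $(P_0,h_0)$. By Step 1, this critical point is therefore the global minimizer, up to sign, for all $(S,\psi)$ in a ball $\mathcal W$ about $(S_0,\psi_0)$. Shrink $\mathcal W$ so that the derivative of $\Pi$ is bounded on it.

*Step* 3: *Proof of* (i). Weak convergence implies locally uniform convergence of characteristic functions. So $F_0$ has a weakly open neighbourhood $\mathcal N_0$ with the following property. If $F,F_1\in\mathcal N_0$ and $S=S(F)$, then $(S,\phi_{F,S})$ and $(S,\phi_{F_1,S})$ lie in $\mathcal W$, and $|\phi_{F_1,S}|\ge\frac13$ on $B$. In particular, $T$ is weakly continuous on $\mathcal N_0$.

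Suppose $F_1$ follows (1), with error characteristic function $g_1$. The normalized reciprocal of $g_1(t/S)$ belongs to $\mathcal H$ and, together with $P_1$, makes the criterion zero. Hence

$$T(F)-P_1=\Pi(S,\phi_{F,S})-\Pi(S,\phi_{F_1,S}). \tag{A5}$$

Since $\|\phi_{F,S}-\phi_{F_1,S}\|_{\mathcal E}\le\|F-F_1\|_*$, the bound in (i) holds for $F\in\mathcal N_0$.

Local $L^2$ convergence of characteristic functions to a characteristic function implies weak convergence, by Parseval's identity. So there are $\delta>0$ and a smaller neighbourhood $\mathcal N$ such that $F_1\in\mathcal N$ and $\|F-F_1\|_*<\delta$ imply $F\in\mathcal N_0$. When $\|F-F_1\|_*\ge\delta$, the bound is trivial with $C\ge2/\delta$.

*Step* 4: *Proof of* (ii). Let $S_1$, $\psi_1$, $h_1$ and $A_1$ be the analogues at $F_1$ of $S_0$, $\psi_0$, $h_0$ and $A$. Because the criterion vanishes there, the derivative of $\Pi$ with respect to $\psi$, in the direction $\varphi$, is the first component of

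$$-(A_1^*A_1)^{-1}A_1^*P_1(S_1D)(h_1\varphi). \tag{A6}$$

As $h_1$ is bounded, this map is continuous on $L^2(B)$. It therefore equals $\operatorname{Re}\int W(t)\varphi(t)\,dt$, for a square integrable vector function $W$ vanishing outside $B$. By (A5),

$$T(F)-P_1=\operatorname{Re}\int S^dW(St)\{\phi_F(t)-\phi_{F_1}(t)\}\,dt+o(\|F-F_1\|_*).$$

Dilation is continuous in $L^2$ and $S\to S_1$, so $S$ may be replaced by $S_1$. This proves the expansion, with

$$\mathrm{IC}(x)=\operatorname{Re}\int W(t)\exp(it'x/S_1)\,dt.$$

This function is bounded and continuous, and tends to zero at infinity by the Riemann–Lebesgue lemma. Its mean under $F_1$ is zero because (A6) vanishes at $\varphi=\psi_1$. □

**Lemma 5.** *For a random sample from any $F$, $E\|F_n-F\|_*^2\le C/n$, where $C$ depends only on $d$.*

*Proof.* Let $\Omega(y)=\int\cos(yu_1)\,du$, and let $\sigma_i$ be independent random signs. By symmetrization,

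$$E\|F_n-F\|_*^2\le4n^{-2}E\sup_s\sum_{i,j}\sigma_i\sigma_j\Omega(s\|x_i-x_j\|). \tag{A7}$$

The function $\Omega$ is Lipschitz, and $|\Omega(y)|\le C(1+y)^{-1/2}$ because $d\ge2$. Put $v(y)=1/(1+y)$. For $0\le y<w$, treating $w-y<1$ and $w-y\ge1$ separately gives

$$|\Omega(y)-\Omega(w)|\le C\min\{w-y,(1+y)^{-1/2}\}\le C'|v(y)-v(w)|^{1/5}.$$

Each function $s\mapsto v(s\|x_i-x_j\|)$ decreases within $[0,1]$. Partitioning according to the value of their average shows that the arrays $\{\Omega(s\|x_i-x_j\|)\}$ are covered by $C\delta^{-5}$ Euclidean balls of radius $n\delta$, for $0<\delta\le2$.

The expected oscillation of a Rademacher chaos of order two is at most a constant times the integral of the logarithm of the Euclidean covering number of its coefficient arrays (de la Peña & Giné, 1999, Cor. 5.1.8). Here that integral is $O(n)$. The sum in (A7) has constant diagonal part, and has mean $n$ at $s=0$. The lemma follows. □

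*Proof of Corollary* 1. Replacing one observation changes $F_n$ by at most $2/n$ in $\|\cdot\|_*$. Lemma 5, the bounded differences inequality and Theorem 2(i) give (5). Strong consistency follows by the Borel–Cantelli lemma, and asymptotic normality from Theorem 2(ii) and Lemma 5. Finally, $\|\eta(H-F_1)\|_*\le2\eta$ for every $H$, so Theorem 2(ii) gives the maximum bias. □

*Proof of Corollary* 2. Every design on $Z$ is a weak limit of finitely supported ones. Adding small masses at finitely many suitable points of $Z$ makes these satisfy (a) and (c). Convolution with the error distribution is weakly continuous, so Theorem 2 applies on an open set of designs about each of them. The union of these sets is open and dense. □

### *Proof of Theorem* 3

The duality used here is the standard one for differentiable functionals (van der Vaart, 1991).

Let the error density be $p=p_1*p_2$. Here $p_1$ is a spherical Student density, with any prescribed degrees of freedom, and $p_2$ is a radial Schwartz density whose Fourier transform has compact support. The ratios $p/p_1$ and $(\mu*p)/p$ are bounded away from zero and infinity, and every derivative of $p$ is $O(p)$.

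We claim that, in $L^2(dx/p)$, the function $e'\nabla(\mu*p)$ lies in the closure of the functions $(w\mu)*p$ with $w$ bounded and $\int w\,d\mu=0$. Let $\psi\in L^2(p\,dx)$ annihilate all these functions, and put $\Psi=\psi*p$. Since $\psi*p_1$ has polynomial growth, $\Psi$ is band-limited. Also $\int w\Psi\,d\mu=0$ for all such $w$, so $\Psi$ is constant on the support of $\mu$. By hypothesis it is constant everywhere. Thus

$$\int\psi\,e'\nabla(\mu*p)\,dx=-\int e'\nabla\Psi\,d\mu=0,$$

and the claim follows from the Hahn–Banach theorem.

Choose $w_j$ such that $(w_j\mu)*p-e'\nabla(\mu*p)$ has norm below $1/j$. This difference is the derivative at $\theta=0$, in $L^2(dx/p)$, of the density $[\{(1+\theta w_j)\mu\}*p](x-\theta e)$. For sufficiently small $\theta_j$, the design $\mu_j=(1+\theta_jw_j)\mu$ therefore satisfies the density bounds and gives $\chi^2(F_j,F_0)\le C\theta_j^2/j^2$.

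Finally, let a band-limited $\Psi$ vanish on an arc of the exponential curve. By the Paley–Wiener–Schwartz theorem, it extends to an entire function bounded by $C(1+\|z\|)^N\exp(C\|\operatorname{Im}z\|)$. Hence $\Psi(s,e^s)=0$ for all complex $s$.

For $y>0$, the function $\Psi(s,y)e^{iCs}(s+i)^{-N}$ is bounded and analytic in the upper half-plane. It vanishes at $s_j=\log y+2\pi ij$ for $j\ge1$. Since $\sum_j\operatorname{Im}s_j/(1+|s_j|^2)=\infty$, Blaschke's condition fails and the function is identically zero. This holds for all $y>0$, so $\Psi=0$. □
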